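\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\eps{\varepsilon}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}

\begin{document}
\title{A Logarithmic Threshold for the Loss of Asynchronous Firing in Heterogeneous Networks of Slowly Adapting Integrate and Fire Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when asynchronous firing loses stability in an all-to-all coupled, noise-free, weakly excitatory network of convex integrate and fire neurons with heterogeneous applied currents. No moment closure or quasi-steady state approximation is made. The adaptation is purely spike-triggered, with fixed strength and a large time constant $\tau_w$. The currents have a smooth, rapidly decaying density, such as a Gaussian. If this density is positive at rheobase and the synaptic time constant is fixed, then the critical conductance tends to zero like $1/\log\tau_w$, with an explicit constant. The first unstable modes have frequency of order $\tau_w^{-1/2}$. Thus sufficiently slow adaptation destabilizes the network at arbitrarily weak excitation, however broad the heterogeneity. The threshold is sharp for networks of $N\to\infty$ neurons on times of order $\log N$. In the same limit, the mean-field system with one averaged adaptation variable misses the instability, and the system with a parameter dependent adaptation variable predicts half the true critical conductance. We do not determine the attractor that the network reaches after the instability.
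\end{abstract}

\section{Introduction}

Neurons that fire tonically in isolation can burst when recurrent excitation is combined with spike frequency adaptation \cite{VH}. Real neurons differ from one another, so one would like to know how much excitation is needed to overcome a given amount of heterogeneity. Nicola and Campbell \cite{NC} addressed this question for two-dimensional integrate and fire neurons. They derived three mean-field systems, MFI, MFII and MFIII, and found that heterogeneity moves the onset of bursting to larger conductances. They also observed that MFII overestimates the onset conductance, by an amount that grows with the heterogeneity. All three systems rest on a moment closure and a quasi-steady state approximation, the latter motivated by the size of the adaptation time constant $\tau_w$.

Without adaptation, the stability of asynchronous firing in heterogeneous networks was analyzed by Hansel and Mato \cite{HM}, and an exact reduction is available for quadratic neurons with Lorentzian currents \cite{MPR}. Extensions of this reduction to spike-triggered adaptation replace the individual adaptation variables by their average \cite{CC,Ferrara,Gast}. The closest work to ours is that of Pietras, Clusella and Montbri\'o \cite{PCM}. They showed that neuron-specific adaptation narrows the distribution of firing rates and so promotes oscillations. Their exact reduction uses a modified adaptation law that does not depend on the neuron's own spikes. For stochastic neurons, Veltz \cite{Veltz} proved the existence of stationary states with adaptation, and Cormier, L\"ocherbach and Schmutz \cite{CLS} proved a Laplace transform criterion for stability with synaptic depression. These results do not locate the stability boundary of the network in \cite{NC}.

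In this paper we locate that boundary for large $\tau_w$, working with the network itself. As in the numerical studies of \cite{NC}, we omit subthreshold adaptation. We hold the adaptation strength $A=\tau_ww_{jump}$ and the synaptic parameters fixed. If the density $\rho$ of the currents is smooth, rapidly decaying and positive at the rheobase $I_{rh}$, we show that the critical conductance is
\begin{equation}
g_c=\frac{8\pi^2}{\tau_ss_{jump}\,A\,F''(v_0)\,(e_r-v_0)\,\rho(I_{rh})\,\log\tau_w}+O\!\left(\frac1{\log^2\tau_w}\right).\label{gc}
\end{equation}
Here $v_0$ is the minimum point of the nonlinearity $F$. In particular, $g_c$ tends to zero in the very limit used to justify the mean-field systems.

The mechanism can be described heuristically. Adaptation linearizes the frequency-current curve \cite{Erm}, so a neuron whose current is a distance $x$ above rheobase fires at a rate of about $x/A$. Its net drive is then only of order $x^2$. When the input changes too quickly for adaptation to follow, the neuron responds with the slope of the unadapted curve \cite{BH}, which is of order $1/x$. The integral of $1/x$ over the population diverges. For a mode with rate $\lambda$, the only neurons that contribute fully are those that fire faster than $\lambda$ and adapt more slowly than $\lambda$. This cuts the integral off at $x\approx\max(\lambda,1/(\lambda\tau_w))$, and the gain is largest at $\lambda\approx\tau_w^{-1/2}$. The main difficulty in the proof is to show that resonances between the mode and the individual firing rates add only a bounded amount to the gain.

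Section 2 introduces the network, its asynchronous state and its characteristic function. Section 3.1 gives the threshold, and section 3.2 shows that it governs large finite networks. The mean-field systems are compared with it in section 3.3, and section 3.4 treats several heterogeneous parameters. Section 4 discusses the results. The longer proofs are in the appendices.

\section{Materials and Methods}
\subsection{The Network}

For $i=1,\dots,N$ we consider
\begin{equation}
\dot v_i=F(v_i)-w_i+I_i+gs(e_r-v_i),\qquad \dot w_i=-\frac{w_i}{\tau_w},\qquad
\dot s=-\frac s{\tau_s}+\frac{s_{jump}}N\sum_{j,k}\delta(t-t_{j,k}).\label{net}
\end{equation}
The $t_{j,k}$ are the times at which $v_j$ reaches $v_{peak}$. At these times $v_j$ is reset to $v_{reset}$ and $w_j$ increases by $w_{jump}$. We write
\[
\eps=1/\tau_w,\qquad w_{jump}=\eps A,\qquad K=g\tau_ss_{jump}>0,\qquad h(v)=e_r-v,
\]
and make the following assumptions throughout.
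\begin{itemize}
\item[(A1)] $F\in C^3(\mathbb R)$, $F''>0$, and $F$ has its minimum at a point $v_0$ with $v_{reset}<v_0<\min(v_{peak},e_r)$. The values $v_{reset}$ and $v_{peak}$ are finite.
\item[(A2)] The currents have a $C^1$ density $\rho$, and $\rho$ and $\rho'$ decay faster than any power.
\item[(A3)] $A>0$ is fixed, $\tau_s\ge1$, and $0<\eps\le\eps_0$ for a sufficiently small constant $\eps_0$.
\end{itemize}
The Izhikevich and adaptive exponential nonlinearities satisfy (A1) when the reset lies below $v_0$ and the synapse is excitatory. The rheobase is $I_{rh}=-F(v_0)$.

Choose $y_0>0$ so that, for each conductance $y\in[0,y_0]$, the function $F+yh$ has its minimum at a point $v_*$ of the open interval in (A1). Put
\[
I_*=-F(v_*)-yh(v_*),\qquad f=F+yh+I_*,\qquad \gamma=\tfrac12F''(v_*).
\]
A neuron with $I=I_*+x$ that receives the constant conductance $y$ obeys $\dot v=f(v)+x-w$. On $[v_{reset},v_{peak}]$ we have $f\asymp(v-v_*)^2$ and $f=\gamma(v-v_*)^2+O(|v-v_*|^3)$.

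Unless stated otherwise, constants depend only on $F,v_{reset},v_{peak},e_r,A,\rho$ and $y_0$. This includes $c$, $C$ and the constants implied by $O$ and $\asymp$. In particular, they do not depend on $\eps$, $K$, $\tau_s$ or $y$.

\subsection{The Asynchronous State}

A neuron that fires with period $T$ has, at time $t$ after a spike,
\[
w(t)=\frac{\eps Ae^{-\eps t}}{1-q},\qquad q=e^{-\eps T}.
\]
With this $w$ and any $x>0$, the solution starting at $v_{reset}$ reaches $v_{peak}$. It arrives with positive speed, because $x-w$ is increasing and must be nonnegative when $v$ passes $v_*$. The arrival time decreases strictly from $\infty$ to $0$ as $x$ increases. Hence it equals $T$ for exactly one value $x=x(T)$.

Along this orbit, define
\[
Z(t)=\frac1{\dot v(T)}\exp\int_t^Tf'(v)\,dt',\qquad S=\int_0^TZ\,dt,\qquad m=\eps\int_0^TZw\,dt.
\]
Thus $Z(t)$ is the advance of the next spike per unit charge injected at time $t$. Differentiation gives $(Z\dot v)\dot{}=\eps wZ$. Also $\dot v(0)\ge f(v_{reset})-\eps A>0$, since $x>w(T)=w(0)-\eps A$. It follows that $\dot v>0$ and
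\begin{equation}
0<1-m\le Z\dot v\le1,\qquad 1-m=\exp\left(-\int_0^T\frac{\eps w}{\dot v}\,dt\right).\label{Zv}
\end{equation}
We also set
\[
\kappa=q(1-m),\qquad M=\frac{1-\kappa}{1-q}=1+\frac m{e^{\eps T}-1},\qquad
E(T,\lambda)=\frac1S\int_0^TZ\,h(v)\,e^{-\lambda(T-t)}dt.
\]
Implicit differentiation of $v(T)=v_{peak}$ shows that $I(T,y)=I_*+x(T)$ satisfies
\begin{equation}
\partial_TI=-M/S,\qquad \partial_yI=-E(T,0).\label{dI}
\end{equation}
By \eqref{dI} and Lemma~\ref{orbit}(i) in Appendix A, $x(T)$ is a decreasing bijection of $(0,\infty)$. Every neuron with $I>I_*$ therefore has exactly one such orbit. We write $\tilde\rho(T)=\rho(I_*+x(T))$.

The network averaged firing rate is
\begin{equation}
R(y)=\int_{I_*}^\infty\frac{\rho(I)}{T}\,dI=\int_0^\infty\left(\int_{I(T,y)}^\infty\rho\right)\frac{dT}{T^2}.\label{R}
\end{equation}
An \emph{asynchronous state} is given by a solution $y\in[0,y_0]$ of $y=KR(y)$. In this state $gs=y$, the neurons with $I>I_*$ are uniformly distributed in phase on their orbits, and the others rest with $w=0$ at the lower zero of $f+x$.

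\subsection{The Characteristic Function}

Suppose that the conductance is changed to $y+u(t)$. A spike scheduled at time $\theta$ then occurs at some time $\theta+d(\theta)$. To first order,
\begin{equation}
d(\theta)=(1-m)\,d(\theta-T)+m(1-q)\sum_{j\ge0}q^jd(\theta-(j+1)T)-(\psi_T*u)(\theta),\label{rec}
\end{equation}
where $\psi_T(t)=(Zh)(T-t)$ on $[0,T]$ and $\psi_T=0$ elsewhere. A spike time recursion of this kind, with the same multiplier $\kappa$, was used by Schwalger and Lindner \cite{SL} to compute interval correlations. We derive \eqref{rec} in Appendix C, with a remainder that is uniform in $T$ and $\eps$.

With $z=e^{-\lambda T}$, the symbol of the recursion is $(1-z)(1-\kappa z)/(1-qz)$. Its reciprocal is
\[
\frac{1/M}{1-z}+\frac{1-1/M}{1-\kappa z}=\sum_{j\ge0}c_jz^j,\qquad 0<c_j\le1.
\]
Hence $d=-k_T*u$, where $k_T=\sum_jc_j\psi_T(\cdot-jT)$. The mean spike count of the network changes by $k*u$, where $k=\int T^{-1}k_T\,\rho(I)\,dI$.

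Let a hat denote the Laplace transform. The gain from conductance to firing rate is $G=\lambda\hat k$. Changing variables by \eqref{dI}, we obtain
\begin{equation}
G(\lambda)=\int_0^\infty\tilde\rho(T)\,\frac{\lambda E(T,\lambda)}{T}\left[\frac1{1-z}+\frac{M-1}{1-\kappa z}\right]dT,\qquad\Re\lambda>0.\label{G}
\end{equation}
The equation for $s$ closes the loop and gives the characteristic function
\[
\Delta(\lambda)=1+\tau_s\lambda-KG(\lambda).
\]
We call the asynchronous state \emph{linearly unstable} if $\Delta$ has a root with $\Re\lambda>0$, and \emph{linearly stable} otherwise. Criteria of this form are classical for populations of oscillators \cite{SMM,HM}. Theorem~\ref{finite} below shows that this one describes the nonlinear network \eqref{net}.

\section{Results}
\subsection{The Stability Threshold}

Let $\log_+=\max(\log,0)$, and define
\[
\Gamma=\Gamma(y)=\frac{A\,F''(v_*)\,(e_r-v_*)\,\rho(I_*)}{4\pi^2},\qquad
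\ell(r)=\log_+\min\left(\frac r\eps,\frac1r\right).
\]
The following estimate is proved in Appendix B. It holds uniformly up to the imaginary axis.

\begin{proposition}\label{gain}
For all $y\in[0,y_0]$ and $\Re\lambda>0$,
\[
\big|G(\lambda)-\Gamma\,\ell(|\lambda|)\big|\le C(1+|\lambda|).
\]
\end{proposition}

At weak coupling, it determines the critical value of $1/K$ to within an additive constant.

\begin{theorem}\label{thr}
Assume (A1)--(A3). There are constants $K_0,C_0>0$ such that, for $0<K\le K_0$, there is exactly one asynchronous state $y$, and $y\le C_0K$. Let
\[
L=\log_+\min\left(\sqrt{\tau_w},\ K\tau_w/\tau_s\right).
\]
\begin{itemize}
\item[(a)] If $1/K>\Gamma L+C_0$, then $|\Delta|$ is bounded away from zero in $\Re\lambda>0$.
\item[(b)] If $1/K<\Gamma L-C_0$, then $\Delta$ has a positive real root.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{dI} and \eqref{R}, $R'(y)=\int\tilde\rho\,E(T,0)\,T^{-2}dT$. By (A2) and Lemma~\ref{orbit}(i), both $R$ and $R'$ are bounded. Thus $KR$ is a contraction of $[0,y_0]$ for small $K$, which gives the first statement.

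(a) Put $\alpha=1-K\Gamma L>C_0K$. We have $\ell(r)\le L+\log_+(\tau_sr/K)$, and $\Gamma\log_+X\le X/8+C$ for all $X>0$. Therefore
\[
1-K\Gamma\ell(|\lambda|)\ge\alpha-\tau_s|\lambda|/8-CK.
\]
For $r\ge0$ and $\Re\lambda>0$ we also have $|\tau_s\lambda+r|\ge(\tau_s|\lambda|+r)/2$. Proposition~\ref{gain} now gives
\[
|\Delta(\lambda)|\ge\frac{\tau_s|\lambda|+\alpha}2-\frac{\tau_s|\lambda|}8-CK(1+|\lambda|)\ge\frac{\tau_s|\lambda|+\alpha}4,
\]
provided that $K_0$ is small and $C_0$ is large.

(b) At $r=\min(\sqrt\eps,K/\tau_s)$ we have $\ell(r)=L$. Hence $\Delta(r)\le1-K\Gamma L+CK<0$. On the other hand, $\Delta(1)\ge2-CK>0$.
\end{proof}

If $\rho$ vanishes near $I_{rh}$, then $\Gamma=0$ for small $K$. The state is then stable in a range of couplings that does not depend on $\tau_w$. The situation is different when the distribution covers the rheobase, as every Gaussian does.

\begin{corollary}\label{cor}
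Suppose that $\rho(I_{rh})>0$, and put $\Gamma_0=\Gamma(0)$ and $\Lambda=\frac12\log\tau_w$. Fix $\tau_s$. After decreasing $K_0$, the following hold for $0<K\le K_0$, with a suitable constant $C_1$.
\begin{itemize}
\item[(i)] For large $\tau_w$, the asynchronous state is linearly stable if $1/K>\Gamma_0\Lambda+C_1$ and linearly unstable if $1/K<\Gamma_0\Lambda-C_1$. The infimum $g_c$ of the unstable conductances therefore satisfies \eqref{gc}.
\item[(ii)] For large $\tau_w$, as $g$ decreases to $g_c$ through unstable values, the roots with $\Re\lambda>0$ accumulate only at points $i\omega$ with $|\omega|\asymp\tau_w^{-1/2}$.
\item[(iii)] For each fixed $K$ there is $\lambda_1>0$ such that $\Delta$ has a real root larger than $\lambda_1$ for all large $\tau_w$.
\end{itemize}
\end{corollary}

\begin{proof}
The function $\Gamma(y)$ is Lipschitz, so $|\Gamma/\Gamma_0-1|\le CK\le\frac12$.

(i) In the first case $K\Gamma_0\Lambda\le1$, so $\Gamma L\le\Gamma_0\Lambda+C$. In the second case $K>1/(\Gamma_0\Lambda)\ge\tau_s\sqrt\eps$. Then $L=\Lambda$, and $\Gamma L\ge(1/K+C_1)(1-CK)\ge1/K-C+C_1/2$. In both cases Theorem~\ref{thr} applies if $C_1$ is large.

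(ii) By Proposition~\ref{gain}, there is no root with $|\lambda|\ge1$. At any other root, taking real parts gives $\Gamma\ell(|\lambda|)\ge1/K-C$. For $g$ near $g_c$, this implies $\ell(|\lambda|)\ge\Lambda-C$, that is, $|\lambda|\asymp\sqrt\eps$. By dominated convergence, $\Delta$ is continuous in $K$, locally uniformly in $\Re\lambda>0$. By Hurwitz's theorem the set of unstable $g$ is open, so $g_c$ does not belong to it. The roots can therefore accumulate only on the imaginary axis.

(iii) Choose $\lambda_1<1/\tau_s$ so small that $K\Gamma_0\log(1/\lambda_1)>4+CK$, with $C$ large. If $\eps\le\lambda_1^2$, Proposition~\ref{gain} gives $\Delta(\lambda_1)<0<\Delta(1)$.
\end{proof}

\subsection{Finite Networks}

We now return to the network \eqref{net}. Let $y$ be an asynchronous state. Draw the triples $(I_i,v_i(0),w_i(0))$ independently from it, and set $gs(0)=y$. No further perturbation is applied.

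\begin{theorem}\label{finite}
Assume (A1)--(A3), and let $N\to\infty$ with all other parameters fixed.
\begin{itemize}
\item[(a)] If the state is linearly stable, then for every $a>0$ and $\beta<\frac12$,
\[
\mathbb P\Big(\sup_{0\le t\le a\log N}|gs(t)-y|\le N^{-\beta}\Big)\to1.
\]
\item[(b)] If $\Delta$ has a root with real part at least $\lambda_1>0$, then there is $\delta>0$ such that
\[
\mathbb P\Big(\sup_{0\le t\le\lambda_1^{-1}\log N}|gs(t)-y|\ge\delta\Big)\to1.
\]
The number $\delta$ may depend on $\lambda_1$, $K$ and $\tau_s$, but not on $\tau_w$.
\end{itemize}
\end{theorem}

The proof is in Appendix C. Combine part (b) with Corollary~\ref{cor}(iii), for $\rho(I_{rh})>0$ and any fixed $K\le K_0$. For all large $\tau_w$, a large network then leaves its only asynchronous state spontaneously. The size of the departure does not shrink as $\tau_w$ grows.

\subsection{Comparison with the Mean-Field Systems}

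Let $\Phi(I,y)$ be the firing rate without adaptation. It equals $[\int_{v_{reset}}^{v_{peak}}dv/(F+yh+I)]^{-1}$ for $I>I_*$, and zero otherwise. In our notation, MFIII of \cite{NC} is
\[
\dot w_I=-\eps w_I+\eps A\,\Phi(I-w_I,y),\qquad\tau_s\dot y=-y+K\int\Phi(I-w_I,y)\rho(I)\,dI.
\]
MFII has a single adaptation variable. With $\mathcal R(w,y)=\int\Phi(I-w,y)\rho(I)\,dI$, it is
\[
\dot w=-\eps w+\eps A\mathcal R,\qquad\tau_s\dot y=-y+K\mathcal R.
\]

\begin{proposition}\label{mf}
Let $K_0$ be small enough and let $K\le K_0$.
\begin{itemize}
\item[(a)] Every equilibrium of MFII with $y\in[0,y_0]$ is asymptotically stable, for all $\tau_w$ and $\tau_s$.
\item[(b)] The characteristic function of the linearization of MFIII satisfies Theorem~\ref{thr}, with $L$ replaced by $L_{III}=\log_+(K\tau_w/\tau_s)$.
\end{itemize}
\end{proposition}

\begin{proof}
Define $T$, $Z=1/\dot v$, $S$ and $E$ as in section 2.2, but with $w$ constant along the orbit. Then $\partial_I\Phi=S/T^2$ and $\partial_y\Phi=E(T,0)S/T^2$.

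(a) We have $\mathcal R_w\le0$. For $w\ge0$, (A2) gives $|\mathcal R_y|\le C\int\rho\,T^{-2}dT\le C$. The Jacobian has trace $-\eps(1-A\mathcal R_w)-(1-K\mathcal R_y)/\tau_s<0$ and determinant $\eps(1-A\mathcal R_w-K\mathcal R_y)/\tau_s>0$.

(b) At equilibrium $w_I=A/T$, and \eqref{dI} holds with $M=1+AS/T^2$. Linearizing the equation of each active neuron gives the gain
\[
G_{III}(\lambda)=\int_0^\infty\tilde\rho\,E(T,0)\left[1+\frac{(M-1)\lambda}{\lambda+\eps M}\right]\frac{dT}{T^2}.
\]
The proofs of Lemma~\ref{orbit}(i) and (v) apply with constant $w$, the latter for all $T\ge1$ and with $\eta=T^{-1/2}$. They give $M\asymp1+T$, and $\tilde\rho\,E(T,0)(M-1)/T=\Gamma+O(T^{-1/2})$ for $T\ge1$. For these $T$, the factor $\lambda/(\lambda+\eps M)$ has modulus at most $1$, and it is both $1+O(\eps T/|\lambda|)$ and $O(|\lambda|/(\eps T))$. Splitting the integral at $T=|\lambda|/\eps$ yields
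\[
G_{III}=\Gamma\log_+(|\lambda|/\eps)+O(1).
\]
The proof of Theorem~\ref{thr} now applies. In its part (b) take $r=K/\tau_s$, and use the fact that the characteristic function is positive for large real $\lambda$.
\end{proof}

Thus MFII misses the instability at weak coupling. MFIII detects it, and $L_{III}=L$ when $\tau_s\ge K\sqrt{\tau_w}$. For fixed $\tau_s$ and $\rho(I_{rh})>0$, however, MFIII loses stability at $1/K\sim\Gamma_0\log\tau_w$. This is asymptotically half the true critical coupling. The condition proposed in \cite{NC}, that $\tau_s$ be at least of order one, is therefore not sufficient for MFIII to give the correct threshold as $\tau_w\to\infty$.

\subsection{Multiple Sources of Heterogeneity}

Suppose that each neuron has conductance $\beta_1g$, adaptation rate $\beta_2\eps$ and adaptation strength $\beta_3A$. Let $\boldsymbol\beta$ be distributed over a compact subset of $(0,\infty)^3$, and let the conditional densities $\rho(I|\boldsymbol\beta)$ satisfy (A2) uniformly. After decreasing $y_0$ if necessary, the gain is the average over $\boldsymbol\beta$ of $\beta_1G$, where $G$ is evaluated at $(\beta_1y,\beta_2\eps,\beta_3A)$.

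The constants in Proposition~\ref{gain} are uniform over this family, and replacing $\eps$ by $\beta_2\eps$ changes $\ell$ by a bounded amount. Hence Theorem~\ref{thr} holds with $\Gamma$ replaced by the average of $\beta_1\Gamma$. A weakly adapting subpopulation changes the constant in the threshold but does not remove the logarithm.

\section{Discussion}

To leading order, the stability of asynchronous firing under slow adaptation depends on the distribution of currents only through its density at rheobase. For a Gaussian centered at rheobase with standard deviation $\sigma_I$, the leading term of \eqref{gc} is proportional to $\sigma_I/\log\tau_w$. At fixed $\tau_w$, this agrees with the finding of \cite{NC} that heterogeneity raises the onset conductance. That protection is not uniform in $\tau_w$. Any $\sigma_I$ and any small $g>0$ give instability once $\tau_w$ exceeds a value of order $\exp(2/(\Gamma_0K))$.

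The logarithm comes from slowly firing neurons, each of which is held close to threshold by its own adaptation. An averaged adaptation variable only translates the distribution of net currents, and the law of \cite{PCM} only rescales it. In both cases the density of net currents stays bounded, so the divergence found here does not occur.

There are several limitations. We have not computed $C_0$. For the CA3 parameters of \cite{NC}, $\frac12\log\tau_w\approx2.4$, so this constant matters and \eqref{gc} should not be read as a numerical prediction. Theorem~\ref{finite} takes $N\to\infty$ at fixed $\tau_w$, and its stability statement covers only times of order $\log N$. Noise and subthreshold adaptation are excluded. Finally, we have shown that the instability is oscillatory at onset and that the network departs by a finite amount. We have not shown that it then settles into periodic bursting.

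\appendix
\section*{Appendix A: Estimates on the Periodic Orbits}

Put $B=\lambda TE(T,\lambda)$ and $E_0(\zeta)=\int_0^12\sin^2(\pi r)e^{-\zeta r}dr$.

\begin{lemma}\label{orbit}
There are constants $c_0,n>0$ such that the following hold for $\Re\lambda\ge0$, with $T_\eps=c_0/\sqrt\eps$.
\begin{itemize}
\item[(i)] $x(T)\le C/T$ for all $T$, and $x(T)\ge c/T$ for $T\le1$.
\item[(ii)] $m\le1-\kappa\asymp\min(1,\eps T(1+T))$, and $0\le M-1\le C\min(1+T,1/(\eps T))$.
\item[(iii)] $|E|\le C$, and $|B|\le C\min(1+\sqrt T,1+\sqrt\eps\,T)$.
\item[(iv)] $|x'(T)|+|M'(T)|+|\partial_TE|/(1+|\lambda|)\le C(T+1/T)^n$.
\item[(v)] For $1\le T\le3T_\eps$, with $\eta=T^{-1/2}+\eps T^2$,
\[
E=h(v_*)E_0(\lambda T)+O(\eta),\qquad\frac{M-1}T=\frac{A\gamma}{2\pi^2}+O(\eta),\qquad|B|\le\frac C{T^2}+\frac C{|\lambda|T}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The net drive $p(t)=x-w(t)$ increases by $\eps A$ over the orbit. Let $v(t_*)=v_*$ and $p_*=p(t_*)>0$.

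(i) Under a constant drive $p>0$, the time to cross either $[v_{reset},v_*]$ or $[v_{reset},v_{peak}]$ is of order $\min(p^{-1/2},p^{-1})$. Comparison with constant drives on $[0,t_*]$, $[0,T]$ and $[T/2,T]$ gives
\begin{equation}
p_*\ge\frac c{T(1+T)},\qquad p(0)\le\frac C{T(1+T)},\qquad p(T/2)\le\frac CT.\label{p}
\end{equation}
Since $w(T/2)=\eps A/(2\sinh(\eps T/2))\le A/T$, we obtain $p_*\le x\le C/T$. This proves (i). For $T\ge1$, we also obtain $|p|\le C(T^{-2}+\eps)$ along the whole orbit.

(iii) The bound on $E$ is immediate. Because $\dot Z=-f'(v)Z$, the function $Z$ increases until $t_*$ and then decreases. By \eqref{Zv}, $Z(t_*)\le1/p_*$. The total variation of $Zh$ is at most $CZ(t_*)$, so an integration by parts gives $|B|\le CTZ(t_*)/S$.

If $T\le1$, then $Z\asymp Z(T)\asymp T$, and $|B|\le C$. If $T\ge1$, consider the last $c/\sqrt{p_*}$ units of time before $t_*$. There $|v-v_*|\le C\sqrt{p_*}$, so $|f'(v)|\le C\sqrt{p_*}$ and $Z\asymp Z(t_*)$. Hence
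\begin{equation}
S\ge cZ(t_*)/\sqrt{p_*}.\label{S}
\end{equation}
Thus $|B|\le CT\sqrt{p_*}$, and the two upper bounds on $p_*$ give (iii).

(ii) We have $1-\kappa=1-q+qm\ge\max(1-q,m)$. For $T\le1/\eps$ we have $w\asymp1/T$, so $m\le C\eps/p_*\le C\eps T(1+T)$. This gives the upper bound on $1-\kappa$. The bounds on $M$ follow from $M-1\le m/(\eps T)$.

The lower bound on $1-\kappa$ follows from that on $1-q$, except when $1\le T\le1/\eps$. In that range put $r^2=T^{-2}+\eps$, and take a large constant $D$. Where $|v-v_*|\ge Dr$ we have $\dot v\ge f/2$. The time spent there is at most $C/(Dr)\le T/2$. During the remaining time, $\dot v\le Cr^2$. By \eqref{Zv},
\[
-\log(1-m)\ge c\eps/r^2\ge c\min(1,\eps T^2).
\]

(iv) Call a quantity \emph{tame} if it is bounded by a constant times a power of $T+1/T$. The quantities $w$, $\dot v$, $Z$ and $M$ are tame. So is $1/S$, by \eqref{S} and $Z(t_*)\ge Z(T)$ for $T\ge1$, and by $S\asymp T^2$ for $T\le1$. Hence $x'=-M/S$ is tame, and so is $|\partial_Tw|\le w/T$. For $t'\le t$ we have $Z(t')/Z(t)\le Z(t_*)/Z(T)$, which is tame. Therefore
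\[
\partial_Tv(t)=\int_0^t\frac{Z(t')}{Z(t)}\,(x'-\partial_Tw)\,dt'
\]
is tame.

The function $\eps/(e^{\eps T}-1)$ is at most $1/T$, and its derivative has modulus at most $1/T^2$. So $\dot v(T)=f(v_{peak})+x-\eps A/(e^{\eps T}-1)\ge c$ has a tame derivative, and $\partial_T\log Z$ is tame. Differentiating the formulas for $M$ and $E$ now gives (iv).

(v) Choose $c_0$ so small that, in this range, $p_*\asymp T^{-2}$, $p\ge p_*/2$ and $m\le\frac12$. Then $S\asymp T^3$ by \eqref{Zv} and \eqref{S}. Write $v-v_*=\sqrt{p_*/\gamma}\,\tan\varphi$. We find
\[
\frac{\dot\varphi}{\sqrt{\gamma p_*}}=\frac{f+p}{\gamma(v-v_*)^2+p_*}=1+O(|v-v_*|+\eps T^2),
\]
and this ratio is bounded below. Moreover,
\[
\int_0^T|v-v_*|\,dt\le C\int\frac{|v-v_*|\,dv}{(v-v_*)^2+p_*}\le C\sqrt T.
\]
Since $\varphi$ runs from $-\pi/2+O(1/T)$ to $\pi/2+O(1/T)$, it follows that
\[
\sqrt{\gamma p_*}\,T=\pi+O(\eta),\qquad\varphi(t)=-\pi/2+\pi t/T+O(\eta).
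\]
Also $|v-v_*|/\dot v\le CT$ and $m\le C\eps T^2$. By \eqref{Zv},
\[
Z=\frac{\cos^2\varphi}{p_*}+O(T^2\eta)=\frac{\gamma T^2}{\pi^2}\sin^2\frac{\pi t}T+O(T^2\eta),\qquad Zh=Zh(v_*)+O(T).
\]
Thus $S=\gamma T^3/(2\pi^2)+O(T^3\eta)$, and the formula for $E$ follows. The formula for $M$ follows from $M-1=(AS/T^2)(1+O(\eps T))$.

Finally,
\[
\frac{d^2}{dt^2}(Zh)=(f'-f''h)Z\dot v+f'^2hZ-\eps wZ.
\]
This is bounded, because $f'^2\le Cf\le C\dot v$, $Z\dot v\le1$ and $\eps wZ\le C\eps T$. At both ends of the orbit, $Zh$ and its first derivative are bounded. Two integrations by parts give $|SE|\le C/|\lambda|+CT/|\lambda|^2$, which is the bound on $B$.
\end{proof}

By (i), (iv) and (A2), $\tilde\rho$ and $\tilde\rho'$ vanish faster than any power as $T\to0$. We also have $\tilde\rho=\rho(I_*)+O(1/T)$.

\section*{Appendix B: Proof of Proposition~\ref{gain}}

Write \eqref{G} as $G=G_1+G_2$, where
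\[
G_1=\int_0^\infty\frac{a_1\,dT}{1-z},\qquad G_2=\int_0^\infty\frac{a_2\,dT}{1-\kappa z},\qquad a_1=\frac{\tilde\rho B}{T^2},\qquad a_2=(M-1)a_1.
\]

\paragraph{Cancellation at the resonances.}
Put $\nu=\max(\Re\lambda,|\Im\lambda|)\asymp|\lambda|$ and $T_j=2\pi j/\nu$. Divide $(0,\infty)$ into $J_0=(0,\pi/\nu]$ and the cells $J_j=[T_j-\pi/\nu,T_j+\pi/\nu]$, $j\ge1$. On $J_j$ we write $\xi=\nu(T-T_j)$, and we note that $T_j/2\le T\le3T_j/2$.

We have $|1-z|\ge c|\lambda|T$ on $J_0$ and $|1-z|\ge c|\xi|$ on $J_j$. For every $\kappa\in[0,1]$,
\begin{equation}
3|1-\kappa z|\ge|1-z|+1-\kappa.\label{den}
\end{equation}
Suppose that $j\ge1$ and $1-\kappa(T)\asymp\delta_j$ on $J_j$. We allow $\kappa\equiv1$ and $\delta_j=0$. Then, for any Lipschitz function $a$,
\begin{equation}
\left|\int_{J_j}\frac{a\,dT}{1-\kappa z}\right|\le\frac C\nu\left(|a(T_j)|+\int_{-\pi}^\pi\frac{|a(T)-a(T_j)|}{|\xi|+\delta_j}\,d\xi\right).\label{cell}
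\end{equation}
Indeed, by \eqref{den} it suffices to treat $a=1$. Replacing $\kappa(T)$ by $\kappa(T_j)$ changes the integrand by at most $C\delta_j/(|\xi|+\delta_j)^2$, whose integral in $\xi$ is bounded. For constant $\kappa$, an antiderivative is $T+\lambda^{-1}\log(1-\kappa z)$. Here $\Re(1-\kappa z)>0$, and $c\le|1-\kappa z|\le2$ at the ends of the cell. This proves \eqref{cell}.

By Lemma~\ref{orbit}(iv), after increasing $n$, we have on $J_j$
\begin{equation}
|a_i(T)-a_i(T_j)|\le C(1+|\lambda|)(1+T_j)^n|\xi|,\qquad i=1,2.\label{lip}
\end{equation}

\paragraph{The term $G_1$.}
On $J_0$ the integrand is at most $C\tilde\rho/T^2$, which has a bounded integral. By Lemma~\ref{orbit}(iii), $|a_1|\le C(1+T)^{-3/2}$. Take a weighted geometric mean of this bound and \eqref{lip}, with a small weight $\vartheta>0$ on the latter. This gives
\[
|a_1(T)-a_1(T_j)|\le C(1+|\lambda|)(1+T_j)^{-5/4}|\xi|^\vartheta.
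\]
Since $\sum_{j\ge1}\nu^{-1}(1+T_j)^{-5/4}\le C$, inequality \eqref{cell} yields $|G_1|\le C(1+|\lambda|)$.

\paragraph{The term $G_2$ for long periods.}
For $T\ge T_\eps$, Lemma~\ref{orbit}(ii) and (iii) give $|1-\kappa z|\ge c$ and $|a_2|\le C\eps^{-1/2}T^{-2}$. The integral of the absolute value over this range is bounded. This takes care of the cells with $T_j>2T_\eps$, and of the part of $J_0$ beyond $T_\eps$.

\paragraph{The term $G_2$ on the remaining cells.}
Let $j\ge1$ and $T_j\le2T_\eps$, and put $\delta_j=\eps T_j(1+T_j)$. If $|\lambda|\ge1$, Lemma~\ref{orbit} gives $|a_2|\le C(1+T)^{-2}$, and the argument used for $G_1$ applies.

If $|\lambda|\le1$, then $J_j\subset[1,3T_\eps]$. On this interval, Lemma~\ref{orbit}(v) gives
\begin{equation}
a_2=\Gamma\lambda E_0(\lambda T)+O(|\lambda|\eta).\label{a2}
\end{equation}
The bound on $B$ in the same part of the lemma gives $|a_2|\le C\nu/j^2$ on $J_j$. Now use \eqref{a2} with $|E_0'|\le1$, and \eqref{lip} with $\nu T_j\ge1$. We obtain
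\[
|a_2(T)-a_2(T_j)|\le C\nu\left(|\xi|+\delta_j+\min\big(T_j^{-1/2},\,T_j^{n+1}|\xi|\big)\right)\le C\nu(|\xi|+\delta_j)^\vartheta,
\]
with $\vartheta=1/(2n+3)$. The same difference is at most $C\nu/j^2$. It is therefore at most $C\nu j^{-3/2}(|\xi|+\delta_j)^{\vartheta/4}$. By \eqref{cell}, the cell $J_j$ contributes $O(j^{-3/2})$, and the sum is bounded.

\paragraph{The logarithm.}
On $J_0\cap(0,1]$ the integrand of $G_2$ is at most $C\tilde\rho/T^2$. It remains to treat $1\le T\le T_a$, where $T_a=\min(\pi/\nu,T_\eps)$. In this range \eqref{a2} holds, and
\[
|1-\kappa z|\ge c(|\lambda|T+\eps T^2),\qquad1-\kappa z=\lambda T+O(|\lambda|^2T^2+\eps T^2).
\]
Replacing $a_2$ by $\Gamma\lambda$ causes an error of at most $C\int_1^{T_a}(\eta+|\lambda|T)\,dT/T\le C$.

Put $T_b=|\lambda|/\eps$. We use
\[
\frac\lambda{1-\kappa z}=\frac1T+O\left(|\lambda|+\frac\eps{|\lambda|}\right)\quad(T\le T_b),\qquad
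\frac\lambda{1-\kappa z}=O\left(\frac{|\lambda|}{\eps T^2}\right)\quad(T\ge T_b).
\]
Both error terms have bounded integrals over their parts of $[1,T_a]$. This range therefore contributes
\[
\Gamma\log_+\min(T_a,T_b)+O(1).
\]
Since $\min(|\lambda|/\eps,1/|\lambda|)\le\eps^{-1/2}$, the logarithm equals $\ell(|\lambda|)+O(1)$.\qed

\section*{Appendix C: Proof of Theorem~\ref{finite}}

Fix $\mu>0$. In this appendix, constants may also depend on $K$, $\tau_s$ and $\mu$. For a locally bounded function $u$ that vanishes for $t<0$, put
\[
\|u\|_t=\sup_{t'<t}e^{-\mu t'}|u(t')|,\qquad\sigma(t)=e^{\mu t}\|u\|_t.
\]
The \emph{scheduled} spikes of a neuron are the spikes, past and future, of its unperturbed periodic orbit.

\begin{lemma}\label{resp}
The $L^1$ norm and the total variation of $e^{-\mu t}k_T$ are at most $C$. Moreover, there is $\sigma_0>0$ with the following property. Let a neuron start in the asynchronous state and receive the conductance $y+u$, and suppose that $\sigma=\sigma(t)\le\sigma_0$.

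If $x\le0$, the neuron does not fire by time $t$. If $x>0$, the spike scheduled at $\theta$ has occurred by time $t$ when $\theta\le t+(k_T*u)(t)-C\sigma^2$, and it has not occurred when $\theta>t+(k_T*u)(t)+C\sigma^2$.
\end{lemma}

\begin{proof}
Write $(\bar v,\bar w)$ for the periodic orbit, and put $T_-=\min(T,1)$. Where $f'(\bar v)>\mu/2$, the speed of $\bar v$ is bounded below, so the time spent there is bounded. Hence
\begin{equation}
Z(r')/Z(r)\le Ce^{\mu(r-r')/2}\qquad(0\le r'\le r\le T).\label{grow}
\end{equation}
We also have $Z(T)\le CT_-$, $\bar w\le C/T_-$, $m\le CT_-$ and $|(Zh)\dot{}\,|\le CZ+1$. It follows that $e^{-\mu t}\psi_T$ has $L^1$ norm and total variation at most $CT_-$. Since $\sum_jT_-e^{-\mu jT}\le C$, the first statement follows.

By causality we may set $u=0$ from time $t$ on. Then $|u(t')|\le\sigma_{t'}:=\sigma e^{\mu(t'-t)}$ for all $t'$. If $x\le0$, then $v(0)\le v_*$, and near $v_*$ we have $\dot v\le C(v-v_*)^2+C\sigma_{t'}$. For a large constant $D$ and small $\sigma_0$, the function $v_*+D\sigma_{t'}$ is an upper barrier up to time $t$. So the neuron does not fire.

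Now let $x>0$, and let $D$ be twice the bound on the $L^1$ norm of $e^{-\mu t}k_T$. We prove by induction over the scheduled times $\theta\le t+1$ that
\begin{equation}
d(\theta)=-(k_T*u)(\theta)+O(\sigma_\theta^2),\qquad|d(\theta)|\le D\sigma_\theta.\label{ind}
\end{equation}
For $\theta\le0$, both $d$ and $k_T*u$ vanish. For the inductive step, put $d_j=d(\theta-(j+1)T)$. The preceding spike occurs at $t_0=\theta-T+d_0$. Continue the equation from $t_0$ without resetting, and let $\xi(r)=v(t_0+r)-\bar v(r)$. Then $\xi(0)=0$ and
\[
\dot\xi=f'(\bar v)\xi+h(\bar v)u(t_0+r)-\omega+O(\xi^2+|u\xi|),\qquad
\omega=\bar w(r)(1-q)\sum_{j\ge0}q^j\big(e^{\eps(d_j-d_0)}-1\big).
\]
By the induction hypothesis, $|\omega|\le C\sigma_{\theta-T}/T_-$. For small $\sigma_0$, variation of constants with \eqref{grow} and a continuity argument give
\[
|\xi(r)|\le C\sigma_{\theta-T+r},\qquad Z(T)\xi(T)=\int_0^TZ\,\big(hu(t_0+r)-\omega\big)\,dr+O(T_-\sigma_\theta^2).
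\]
Thus $v$ can equal $v_{peak}$ only when $|r-T|\le CT_-\sigma_\theta$. In this window, $\dot v=(1+O(\sigma_\theta))/Z(T)$. Hence
\[
d(\theta)=d_0-Z(T)\xi(T)+O(T_-\sigma_\theta^2).
\]
Using $m\le CT_-$ and the bound on the variation of $\psi_T$, we also have
\begin{align*}
\int_0^TZ\omega\,dr&=m(1-q)\sum_jq^j(d_j-d_0)+O(T_-\sigma_\theta^2),\\
\int_0^TZh\,u(t_0+r)\,dr&=(\psi_T*u)(\theta+d_0)=(\psi_T*u)(\theta)+O(T_-\sigma_\theta^2).
\end{align*}
This is \eqref{rec} with a remainder $O(T_-\sigma_\theta^2)$, whose constant depends only on the second bound in \eqref{ind}. Summing the remainders against the coefficients $c_j\le1$ gives the first part of \eqref{ind}. The second part follows for small $\sigma_0$.

By \eqref{ind}, the conclusion is immediate for $\theta\le t+1$ unless $|\theta-t|\le C\sigma$. In that case, the bound on the variation of $k_T$ gives $d(\theta)=-(k_T*u)(t)+O(\sigma^2)$, as required.

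Finally, consider the first scheduled time $\theta>t+1$. The estimate of $\xi$ remains valid up to time $t$, and gives $v\le\bar v+C\sigma$. Up to that time $r\le T-\frac12$, so $\bar v\le v_{peak}-c$. This spike has therefore not occurred, and neither has any later one.
\end{proof}

\paragraph{Sampling errors.}
Let $0<\alpha<1$. Choose a compact interval of periods in $(0,\infty)$ such that the neurons outside it contribute at most $\alpha$ to $R$. These neurons form one class. The map $T\mapsto e^{-\mu t}k_T$ is continuous into $L^1$. We can therefore divide the interval into finitely many further classes, on each of which this map varies by at most $\alpha$.

Let $X_j(t)$ be $N^{-1}$ times the signed number of scheduled spikes of class $j$ between $0$ and $t$, minus its mean. Put $X=\sum_jX_j$. We claim that
\begin{equation}
|X(t)|\le WN^{-1/2}e^{\mu t}\quad\text{for all }t\ge0\label{E1}
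\end{equation}
with probability at least $1-C/W$. We also claim that, with probability tending to one,
\begin{equation}
\sum_j|X_j(t_j)-X_j(t)|\le\alpha\max_j|t_j-t|+\alpha N^{-1/2}e^{\mu t}\quad\text{whenever }t\ge0,\ |t_j-t|\le1.\label{E2}
\end{equation}

We use the following form of \cite[Theorem 19.5 and Corollary 19.35]{vdV}. Suppose that a class of functions has a square integrable envelope and, for each small $r$, is covered by $O(r^{-2})$ brackets of $L^2$ size $r$. Then its normalized empirical process is asymptotically equicontinuous, and the expected supremum is bounded uniformly in $N$.

The scheduled count of one neuron is monotone in time. Its increment over a time $r\le3$ has second moment at most $r\,\mathbb E[T^{-1}(1+3/T)]\le Cr$. The cited result therefore applies to the increments of $\sqrt NX_j$ on any interval of length $3$. By stationarity, their law is the same on all these intervals. Summing the expected suprema with weights $e^{-\mu t}$ and using Markov's inequality gives \eqref{E1}. It also gives \eqref{E2} for $t$ beyond a large fixed time, outside an event of small probability. On the remaining bounded interval, asymptotic equicontinuity gives \eqref{E2} when $\max_j|t_j-t|$ is below a small fixed number. Otherwise \eqref{E2} holds because the $X_j$ tend to zero uniformly in probability.

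\paragraph{A closed equation for the conductance.}
Let $u=gs-y$, taken right continuous and equal to zero for $t<0$. The network is defined for all time, by Gronwall's inequality and the bound $\dot v_i\le C(1+|I_i|+gs)$ on $[v_{reset},v_{peak}]$. Let $n(t)$ be the number of actual spikes per neuron in $(0,t]$, minus $Rt$. Then $u=Hn$, where
\[
Hn(t)=\frac K{\tau_s}\left(n(t)-\frac1{\tau_s}\int_0^te^{-(t-t')/\tau_s}n(t')\,dt'\right).
\]
Put $l=Hk$. Its transform satisfies $1-\hat l=\Delta/(1+\tau_s\lambda)$.

Suppose that $\sigma=\sigma(t)\le\sigma_0$. By Lemma~\ref{resp}, the actual count of a class lies between its scheduled counts at the times
\[
t+(k_T*u)(t)\pm(\alpha\sigma+C\sigma^2),
\]
where $T$ is any period in the class. For the outside class we use the times $t\pm C\sigma$. Sum over the classes, use \eqref{E2}, and apply $H$. As long as $\sigma(t)\le\sigma_0$, we obtain
\begin{equation}
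u=l*u+HX+Q,\qquad|Q(t)|\le C\left[(\alpha+\sigma(t))\|u\|_t+\alpha N^{-1/2}\right]e^{\mu t}.\label{vol}
\end{equation}
Here $C$ does not depend on $\alpha$.

We also need the theorems of Wiener and of Paley and Wiener \cite[Chapter 2, Section 4]{GLS}. Suppose that $e^{-\mu t}l\in L^1$ and that $\hat l\ne1$ on $\Re\lambda=\mu$. Then $u\mapsto u-l*u$ has a bounded inverse for the norm $\sup_{\mathbb R}e^{-\mu t}|u|$. If $\hat l\ne1$ on all of $\Re\lambda\ge\mu$, this inverse is causal.

\paragraph{Proof of (a).}
Take $\mu<(\frac12-\beta)/a$. Apply the causal inverse to \eqref{vol}, and choose $\alpha$ and $\sigma_0$ small enough to absorb the term in $\|u\|_t$. With \eqref{E1}, this gives
\[
|u(t)|\le C(W+1)N^{-1/2}e^{\mu t}
\]
as long as $\sigma(t)\le\sigma_0$. The constant here may depend on $\eps$. For $t\le a\log N$, the right side is $o(N^{-\beta})$, and we may assume that $\beta>0$. By right continuity, the condition $\sigma(t)\le\sigma_0$ therefore persists up to time $a\log N$. Since $W$ is arbitrary, (a) follows.

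\paragraph{Proof of (b).}
We first choose $\mu$. By the first statement of Lemma~\ref{resp}, the functions $e^{-\lambda_1t/4}l$ have bounded $L^1$ norm and bounded variation, uniformly in $\eps$ and $y$. The functions $e^{-\lambda_1t/2}l$ therefore form a relatively compact subset of $L^1$. For each element of its closure, $1-\hat l$ has at most countably many zeros in $\Re\lambda>\lambda_1/2$. So there is $\mu\in(\lambda_1/2,\lambda_1)$ for which the inverse exists, and it stays bounded on a neighborhood of that element. By a finite cover, we can take $\mu$ from a finite set, with a bound on the inverse that is independent of $\eps$.

Next we show that the sampling error excites the unstable mode. Let $\lambda_0$ be the given root, and fix $D\ge1$. We claim that
\begin{equation}
\lim_{t_0\to\infty}\limsup_{N\to\infty}\mathbb P\big(\|u\|_{t_0}\le DN^{-1/2}\big)=0.\label{seed}
\end{equation}
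On this event, together with \eqref{E1} and \eqref{E2}, equation \eqref{vol} holds up to $t_0$ for large $N$. Put $\tilde u=u\mathbf1_{[0,t_0)}$. Since $\hat l(\lambda_0)=1$, the transform of $\tilde u-l*\tilde u$ vanishes at $\lambda_0$. That is,
\[
\int_0^{t_0}e^{-\lambda_0t}(HX+Q)\,dt=\int_{t_0}^\infty e^{-\lambda_0t}(l*\tilde u)\,dt.
\]
Consequently,
\[
\sqrt N\,\big|\widehat{HX}(\lambda_0)\big|\le C(D+W)e^{-(\lambda_1-\mu)t_0}+C\alpha(D+1)+o(1).
\]
On the other hand,
\[
\sqrt N\,\widehat{HX}(\lambda_0)=\frac K{1+\tau_s\lambda_0}\,\frac1{\sqrt N}\sum_{i=1}^N(Y_i-\mathbb EY_i),
\]
where $Y_i=\sum_{\theta>0}e^{-\lambda_0\theta}$ is summed over the scheduled spikes of neuron $i$. The $Y_i$ are independent and identically distributed. Their variance is finite, and it is positive because the phases are uniform. By the central limit theorem, the limiting law is Gaussian with no atom at zero. Taking $W$ large, and then $\alpha$ small and $t_0$ large, proves \eqref{seed}.

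Finally, let $\delta<\sigma_0<1$. Suppose that \eqref{E1} and \eqref{E2} hold, that $\|u\|_{t_0}>DN^{-1/2}$, and that $|u|<\delta$ up to time $\lambda_1^{-1}\log N$. Let $t_1=\sup\{t:\sigma(t)\le\sigma_0\}$. For large $N$,
\[
t_1\le(2\mu)^{-1}\log N<\lambda_1^{-1}\log N.
\]
The function $\sigma$ can jump only to the value $|u|<\sigma_0$, so $\sigma(t_1)=\sigma_0$. Put $U=\|u\|_{t_1}=\sigma_0e^{-\mu t_1}$. Then $U\ge DN^{-1/2}$. This follows from monotonicity if $t_1\ge t_0$, and it holds for large $N$ if $t_1<t_0$.

Now put $\tilde u=u\mathbf1_{[0,t_1)}$. Before $t_1$, the function $\tilde u-l*\tilde u$ equals $HX+Q$. From $t_1$ on, it equals $-l*\tilde u$. We have
\[
|\tilde u(t)|\le\min\big(\delta,\sigma_0e^{\mu(t-t_1)}\big)\le\sqrt{\delta\sigma_0}\,e^{\mu(t-t_1)/2},
\]
and the $L^1$ norm of $e^{-\mu t/2}l$ is bounded. Applying the inverse gives
\[
U\le C_2\left[(W+1)N^{-1/2}+(\alpha+\sigma_0)U+\sqrt{\delta/\sigma_0}\;U\right],
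\]
where $C_2$ is independent of $\eps$, $W$, $\alpha$, $\sigma_0$ and $\delta$.

Choose $\alpha$ and $\sigma_0$ so that $C_2(\alpha+\sigma_0)\le\frac14$. Then choose $\delta$ so that $C_2\sqrt{\delta/\sigma_0}\le\frac14$. If $D\ge4C_2(W+1)$, we obtain $U\le\frac34U$, a contradiction. By \eqref{E1}, \eqref{E2} and \eqref{seed}, the probability that $|u|<\delta$ throughout has upper limit at most $C/W$. Since $\delta$ does not depend on $W$, (b) follows.\qed

\end{document}
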